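# Optimal Linear Geographic Caching with Guaranteed Recovery, and the Price of Few Chunks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the block-coded caching policy of Elias and Błaszczyszyn can be improved among policies with *guaranteed recovery*: a user covered by $N$ stations hits a content if every set of $N$ stations can decode it. Among linear policies that split each content into $M$ chunks, coding each memory block separately is optimal, over any field with at least as many elements as there are stations. In particular, no linear policy without chunking beats theirs. We then compare with arbitrary codes, in the worst case over popularity and coverage distributions. For $J$ contents and caches of size $L$, put $x=\ln J/(ML)$. The gain of arbitrary codes is a factor $(1+o(1))\,x/\ln x$ as $x\to\infty$. It is $1+\Theta(x/\ln(2+x))$ when $J$ is large, $M\le\ln J$ and $L\le\sqrt J$. Keeping it at most $1+\varepsilon$ requires $M\ge 2^{1/(24\varepsilon L)-2}$ once $J\ge L+1/(12\varepsilon L)$. We do not bound the average performance of randomized placements.

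**Keywords:** Cellular caching, Network coding, Hit probability, Sub-packetization, Multilevel diversity coding.

## I. Introduction

A user of a cellular network is often covered by several base stations, and coded caches can turn this overlap into a higher hit probability. Elias and Błaszczyszyn [1] do so without cutting contents into chunks. Each memory block holds one linear combination of $m$ whole contents, so any $m$ stations recover them. A dynamic program chooses $m$ for each block.

Their policy looks restrictive: blocks are decoded separately, all stations combine the same contents, and contents are never split. They remark that it is sub-optimal compared with the chunked policy of Avrachenkov, Bai and Goseling [2], but do not quantify the loss.

In this work we show that, for linear policies with guaranteed recovery, only the absence of chunks costs anything. We also find how much it costs.

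1. Every linear policy is dominated by a block policy with the same number of chunks, over a large enough field. This holds even for unequal caches (Theorem 4). Hence the policy of [1] is exactly optimal among linear policies without chunking (Corollary 5).
2. Arbitrary codes can improve on it by a worst-case factor $(1+o(1))\ln J/(L\ln\ln J)$ for fixed $L$ and $J\to\infty$, and by no more. Theorem 10 gives the dependence on both $L$ and $M$.
3. At a fixed cache size, reducing the worst-case loss to $\varepsilon$ takes exponentially many chunks in $1/\varepsilon$, unless the library is very small (Theorem 11).

### Related Work

Coded caches in the plane were studied by Altman et al. [3]. The policy of [2] codes the chunks of each content separately. The policy of [4] stores whole contents at random.

Guaranteed recovery is the setting of priority encoding transmission [5] and symmetric multilevel diversity coding [6], [7]. With unrestricted chunking, separate coding is optimal there. Albanese et al. [5] proved this for equal storage, and Yeung and Zhang [7] for unequal storage; see also [8], [9]. These results describe regions of real rates. They do not say what is achievable with a given number of chunks. Li, Weber and Walsh [10] compare scalar and vector linear codes on small multilevel instances by computer. We know of no earlier characterization for linear codes with arbitrary numbers of chunks and stations. Theorem 4 can be read as an integer counterpart of [7].

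Lemma 3 is the usual step behind Han's inequality [11]. Where the classical proofs average over subsets of stations, we follow one greedily chosen chain, which keeps all quantities integral. The chain resembles the smallest-last ordering of graphs [12]. The packing rule in Section III-C adapts next-fit decreasing [13].

Section II gives the model. Section III finds the optimal linear policy and bounds its loss. Section IV constructs the worst-case instances, and Section V concludes.

## II. Caching with Guaranteed Recovery Model

### A. Coverage and Popularity Distributions

The network has $n$ stations, where $n$ is arbitrary. The user is covered by a random number $N\le n$ of them. We write $\bar P(k)=\mathbf P\{N\ge k\}$ and $\bar P(\infty)=0$.

Independently of $N$, the user requests content $j\in\{1,\dots,J\}$ with probability $a_j$, where $a_1\ge\dots\ge a_J$. We set $a_j=0$ for $j>J$.

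### B. Content Placement and Recovery

The contents are independent and uniform on a finite alphabet $\mathcal X$. A *policy* stores at each station a function of the library taking at most $|\mathcal X|^L$ values, for an integer $L\ge1$. Stations may use different functions.

The *threshold* $k_j$ is the least $k$ such that every set of $k$ stations determines content $j$. It is $\infty$ if there is no such $k$. The hit probability is
$$\mathbb P_{\rm hit}=\sum_j a_j\bar P(k_j).$$
In [1] and [2], recovery depends only on the number of covering stations, and this is the criterion they use.

A policy is *linear with $M$ chunks* if $\mathcal X=\mathbb F^M$ for a finite field $\mathbb F$, and each station stores $\ell:=ML$ linear forms of the $MJ$ coordinates. We call these coordinates chunks.

### C. Block Policies

For Theorem 4 we allow station $t$ to store $\ell_t$ forms. Everywhere else, $\ell_t=\ell$.

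A *block policy* lists the chunks content by content and cuts the list into consecutive blocks of sizes $m_1,m_2,\dots$. The list is padded with zeros if necessary, and chunks beyond the last block are not stored. Choose distinct $\xi_1,\dots,\xi_n\in\mathbb F$. If block $i$ holds the chunks $z_1,\dots,z_{m_i}$, every station $t$ with $\ell_t\ge i$ stores $\sum_c\xi_t^{c-1}z_c$.

Let $e_i=\#\{t:\ell_t<i\}$. Since Vandermonde matrices are invertible, any $m_i+e_i$ stations recover block $i$. With equal caches, $e_i=0$ for all $i\le\ell$. For $M=1$ these are the structured policies of [1].

## III. Hit Probability Optimization Problem

Let $V_M$ be the largest hit probability of a linear policy with $M$ chunks, over all finite fields. Let $V_\infty$ be the largest hit probability of any policy, over all alphabets. The worst-case gain of arbitrary codes is
$$G(L,J,M)=\sup V_\infty/V_M,$$
where the supremum is over $n$, the popularity distribution, and the coverage distribution with $\bar P(1)>0$.

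The value $V_\infty$ is known.

**Lemma 1 (Albanese et al. [5]).** *Every policy satisfies $\sum_j1/k_j\le L$. Conversely, let $k_j\in\{1,\dots,n,\infty\}$ satisfy this inequality, and let every finite $k_j$ divide $M$. Then some linear policy with $M$ chunks has thresholds at most $k_j$. Hence*
$$V_\infty=\max\Big\{\sum_j a_j\bar P(k_j):\ \sum_j 1/k_j\le L\Big\}.\tag{1}$$

We call $1/k_j$ the *size* of content $j$ and $a_j\bar P(k_j)$ its *value*.

**Remark 2.** The randomized policy of [4] also scores hits that depend on which stations cover the user. Such hits are not counted here, and our bounds do not apply to them. Infinite networks, such as the Boolean model of [1], are covered by the converses: restrict the policy to $n$ stations, with $n$ at least its largest finite threshold. Block policies then need the idealized independent combinations assumed in [1].

### A. Properties of Linear Caching Policies

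Fix a linear policy. For a set $T$ of stations, let $W_T$ be the span of the forms they store, and put $r(T)=\dim W_T$. For $t\in T$, let
$$d(t,T)=r(T)-r(T\setminus\{t\}).$$
This is an integer between $0$ and $\ell_t$. By submodularity of dimension, it cannot increase when $T$ grows.

Let $s_k=M\cdot\#\{j:k_j\le k\}$, and let $Z_k$ be the span of the corresponding $s_k$ coordinate forms. A form is determined by the stations in $T$ exactly when it lies in $W_T$. Thus $Z_k\subseteq W_T$ whenever $|T|\ge k$.

**Lemma 3.** *If $|T|=k+1$, then $s_k\le r(T)-\sum_{t\in T}d(t,T)$.*

*Proof.* Start from $Z_k$ and add the forms of the stations of $T$, one station at a time. Just before $t$ is added, the current space lies in $W_{T\setminus\{t\}}$, because $|T\setminus\{t\}|=k$. So adding $t$ raises the dimension by at least $d(t,T)$. The final space is $W_T$. ∎

**Theorem 4.** *Consider a linear policy with $M$ chunks over any field, in which station $t$ stores $\ell_t$ forms. Over every field with at least $n$ elements, there is a block policy with the same $M$ and $\ell_t$ in which no content has a larger threshold.*

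*For equal caches, its block sizes can be taken nondecreasing, and each chunk of a content with $k_j<\infty$ lies in a block of size at most $k_j$.*

*Proof.* Define the redundancy
$$\beta(t,T)=\ell_t-d(t,T).$$
It is an integer between $0$ and $\ell_t$, and it is nondecreasing in $T$.

We remove the most redundant station repeatedly. Start with $T_n=\{1,\dots,n\}$. For $k=n,\dots,1$, choose $t_k\in T_k$ maximizing $\beta(t,T_k)$, and put
$$b_{k-1}=\beta(t_k,T_k),\qquad T_{k-1}=T_k\setminus\{t_k\}.$$
Also put $b_n=\max_t\ell_t$. For $1\le k<n$ we have
$$b_{k-1}=\beta(t_k,T_k)\le\beta(t_k,T_{k+1})\le b_k,$$
so $0\le b_0\le\dots\le b_n$. Telescoping gives
$$r(T_k)=\sum_{t\in T_k}\ell_t-\sum_{u=0}^{k-1}b_u.\tag{2}$$

We claim that, for $1\le k\le n$,
$$s_k\le\sum_{t\in T_k}\min(\ell_t,b_k)-\sum_{u=0}^{k-1}b_u.\tag{3}$$
For $k=n$ this is the inequality $s_n\le r(T_n)$. For $k<n$, Lemma 3 and (2) give
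$$s_k\le\sum_{t\in T_{k+1}}\beta(t,T_{k+1})-\sum_{u=0}^{k}b_u.$$
In the first sum, the term of $t_{k+1}$ equals $b_k$, and every other term is at most $\min(\ell_t,b_k)$. This proves (3).

Now count both sums in (3) by levels $i=1,\dots,b_k$. For $1\le i\le b_n$, let $h_i=\min\{u:b_u\ge i\}$.

- A station outside $T_k$ is some $t_u$ with $u>k$, so its capacity is at least $b_{u-1}\ge b_k$. Hence, for $i\le b_k$, all $e_i$ stations of capacity below $i$ lie in $T_k$. The first sum is therefore $\sum_{i\le b_k}(k-e_i)$.
- For $i\le b_k$, exactly $k-h_i$ indices $u\in\{0,\dots,k-1\}$ have $b_u\ge i$. The second sum is therefore $\sum_{i\le b_k}(k-h_i)$.

With $m_i=\max(h_i-e_i,0)$, we obtain
$$s_k\le\sum_{i\le b_k}m_i.$$

List the contents by increasing threshold and use the block sizes $m_i$. The first $s_k$ chunks then lie in blocks $i\le b_k$. Each nonempty such block is recovered from any $m_i+e_i=h_i\le k$ stations. For equal caches, $m_i=h_i$, which is nondecreasing in $i$. ∎

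### B. Solution of the Optimal Linear Caching Problem

**Corollary 5.** *Write $\sigma_i=m_1+\dots+m_i$ and $\sigma_0=0$. Then*
$$V_M=\max_{1\le m_1\le\dots\le m_\ell}\ \sum_{i=1}^{\ell}\bar P(m_i)\sum_{\sigma_{i-1}<jM\le\sigma_i}a_j.\tag{4}$$
*In particular, $V_1$ is the hit probability of the optimal policy of [1].*

*Proof.* List the contents by decreasing popularity. In a block policy with nondecreasing sizes, the threshold of a content is at most the size of the block holding its last chunk. So $V_M$ is at least the right side of (4).

Conversely, Theorem 4 bounds the hit probability of any linear policy by an expression of this form, for some ordering of the contents and possibly with empty blocks. Giving the empty blocks size one cannot decrease the expression. Neither can ordering the contents by decreasing popularity.

For $M=1$, (4) is the problem solved in [1, Sec. III]. ∎

Sizes above $n$ are useless. A dynamic program over the states $(i,\sigma_i,m_i)$ therefore evaluates (4) in time polynomial in $J$, $ML$ and $n$.

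The next consequence is an arithmetic obstruction.

**Corollary 6.** *Let $k_j\in\{1,\dots,n,\infty\}$ satisfy $\sum_j1/k_j=L$. If a linear policy with $M$ chunks has thresholds at most $k_j$, then every $k\le n$ divides $M\cdot\#\{j:k_j=k\}$.*

*Proof.* Take the block policy of Theorem 4. Charge $1/m$ to each chunk in a block of size $m$. Each of the $\ell$ blocks contributes at most $1$. Each chunk of content $j$ is charged at least $1/k_j$, and these lower bounds add up to $ML=\ell$.

So equality holds throughout. Every block is full, and a block of size $m$ holds only chunks with $k_j=m$. The chunks with $k_j=k$ thus fill a whole number of blocks of size $k$. ∎

### C. Greedy Packing Policies

Take a set of contents with prescribed finite thresholds, and list their chunks by increasing threshold. Pack them greedily: whenever a new block is needed, give it size equal to the threshold of the first unpacked chunk. The resulting block policy meets all the prescribed thresholds.

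**Lemma 7.** *Suppose the contents have total size $\sigma$ and the packing uses $B$ blocks, of sizes $m_1\le\dots\le m_B$. Then*
$$\sum_{i<B}\frac{m_i}{m_{i+1}}\le M\sigma,\qquad B\le M\sigma+\ln(MJ)+2.\tag{5}$$

*Proof.* A block $i<B$ is full, and its $m_i$ chunks have thresholds at most $m_{i+1}$. Summing the reciprocals of the thresholds over all chunks gives the first inequality.

The second is trivial for $B\le2$. Otherwise $m_{B-1}\le MJ$, because that block is full. Using $y\ge1+\ln y$,
$$M\sigma\ge\sum_{i\le B-2}\frac{m_i}{m_{i+1}}\ge B-2-\ln\frac{m_{B-1}}{m_1}\ge B-2-\ln(MJ).\qquad∎$$

From now on, $x=\ln J/(ML)$.

**Proposition 8.** *For all popularity and coverage distributions:*

*(a) $V_M\ge(1-x-3/L)\,V_\infty$.*

*(b) $V_\infty\le(b+2)\,V_M$, where $b$ is the largest integer with $b\ln(b/2)\le x+1$.*

*Proof.* Fix an optimal solution of (1), and ignore the contents with infinite threshold.

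(a) Put $w=(\ln(MJ)+2)/M$. Then $(w+1)/L\le x+3/L$, so we may assume $w+1<L$. Discard contents in increasing order of value per unit size, until the remaining size is at most $L-w$. By (5), the remaining contents fit into $\ell$ blocks.

If anything was discarded, the remaining size exceeds $L-w-1$, since each size is at most $1$. The remaining contents have the largest values per unit size. They therefore carry at least a fraction $(L-w-1)/L$ of $V_\infty$.

(b) List the contents by increasing threshold. Split the list into consecutive groups $1,\dots,R$, making each group as long as possible subject to its greedy packing using at most $\ell$ blocks. A single content needs at most $M\le\ell$ blocks, so this is possible. Each group has value at most $V_M$. It remains to show $R\le b+2$, and we may assume $R\ge3$.

Let $\kappa_g$ be the first threshold in group $g$, and $\tau_g$ the total size of that group. For $g<R$, packing group $g$ together with the next content uses more than $\ell$ blocks. In that packing $m_1=\kappa_g$ and $m_{\ell+1}\le\kappa_{g+1}$. By (5) and the arithmetic–geometric mean inequality,
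$$M\Big(\tau_g+\frac1{\kappa_{g+1}}\Big)\ge\sum_{i=1}^{\ell}\frac{m_i}{m_{i+1}}\ge\ell\Big(\frac{\kappa_g}{\kappa_{g+1}}\Big)^{1/\ell}.$$
Its first block is full, so also $\kappa_g\le MJ$.

Sum over $g\le R-2$. The left sides add up to at most $2ML=2\ell$. Applying the mean inequality again,
$$\frac{2}{R-2}\ge\Big(\frac{\kappa_1}{\kappa_{R-1}}\Big)^{1/(\ell(R-2))}\ge(MJ)^{-1/(\ell(R-2))}.$$
Hence $(R-2)\ln\frac{R-2}{2}\le\ln(MJ)/\ell\le x+1$. ∎

## IV. Worst-Case Results

In this section we use unnormalized popularity weights. This does not affect the ratio $V_\infty/V_M$.

### A. Instances with Many Popularity Scales

We build popularity classes of very different cardinalities. Each class is worth almost as much as the best possible block, yet needs only a small fraction of one block in (1).

**Proposition 9.** *Let $\Lambda\ge1$, $Q\ge2$ and $1\le D\le\Lambda\ell$ be integers, and put $\rho=\Lambda Q^2$. If $J\ge2\ell\rho^D$, then*
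$$G(L,J,M)\ge1+\frac D\ell\Big(\frac{Q}{Q+3}-\frac1\Lambda\Big)-\frac1\ell.\tag{6}$$

*Proof.* For $i=0,\dots,D$, class $i$ consists of $u_i=\ell\rho^i$ contents, each of weight $(Q/\rho)^i$. Its total weight is $\ell Q^i$. The classes contain at most $2\ell\rho^D$ contents, and all other contents have weight zero.

Let $A(y)$ be the total weight of the $y$ most popular contents, interpolated linearly between integers. Take $n=\Lambda Mu_D$ and
$$\bar P(k)=\frac{1}{A(\max(1,k/M))},\qquad 1\le k\le n.$$
This is nonincreasing and equals $1$ for $k\le M$, so it defines a coverage distribution.

*Linear policies.* In (4), divide the weight of each content equally among its chunks. Credit each chunk with $\bar P$ of the size of its own block. This can only increase the sum, because the sizes are nondecreasing. A block of size $m$ then earns at most $A(m/M)\bar P(m)\le1$. Hence $V_M\le\ell$.

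*Arbitrary policies.* For $i\ge1$, give every content of class $i$ the threshold $\Lambda Mu_i$. Each such class has total size $1/(\Lambda M)$. Give threshold $M$ to $\ell-\lceil D/\Lambda\rceil$ contents of class $0$; each has size $1/M$ and value $1$. The total size is at most $L$.

Contents beyond class $i$ have weight at most $(Q/\rho)^{i+1}$, so
$$A(\Lambda u_i)\le\sum_{h\le i}\ell Q^h+\Lambda u_i\Big(\frac Q\rho\Big)^{i+1}\le\ell Q^i\Big(\frac{Q}{Q-1}+\frac1Q\Big)\le\ell Q^i\Big(1+\frac3Q\Big).$$
Thus each class $i\ge1$ has value at least $Q/(Q+3)$. By (1),
$$V_\infty\ge\ell-\frac D\Lambda-1+\frac{DQ}{Q+3}.$$
Dividing by $\ell$ gives (6). ∎

### B. Gain of Arbitrary Codes

**Theorem 10.** *Let $x=\ln J/(ML)$.*

*(a) As $x\to\infty$, uniformly in $L$ and $M$,*
$$G(L,J,M)=(1+o(1))\,\frac{x}{\ln x}.$$

*(b) There are absolute constants $c,C,J_0>0$ such that, if $J\ge J_0$, $M\le\ln J$ and $L\le\sqrt J$, then*
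$$1+\frac{c\,x}{\ln(2+x)}\le G(L,J,M)\le1+\frac{C\,x}{\ln(2+x)}.$$

*Proof.* In both lower bounds we apply (6) with
$$D=\big\lfloor\ln(J/(2\ell))/\ln\rho\big\rfloor$$
and some $\Lambda\ge x$. Then $J\ge2\ell\rho^D$ and $D\le\ln J=x\ell\le\Lambda\ell$, as required.

(a) The integer $b$ in Proposition 8(b) is $(1+o(1))x/\ln x$. This gives the upper bound.

For the lower bound, take $\Lambda=\lceil x\rceil$ and $Q=\lceil\ln x\rceil$, so that $\ln\rho=(1+o(1))\ln x$. Since $\ln(2\ell)\le\ell$, we have $\ln(J/(2\ell))\ge(x-1)\ell$. Therefore $D/\ell\ge(1-o(1))x/\ln x$. The bracket in (6) tends to $1$.

(b) The condition $M\le\ln J$ means $1/L\le x$. For $x\le1/8$, Proposition 8(a) gives $G\le1/(1-4x)\le1+8x$. For $x\ge1/8$, Proposition 8(b) gives $G=O(x/\ln(2+x))$. Together these prove the upper bound.

For the lower bound, take $\Lambda=4\lceil x\rceil$ and $Q=12$. Then $\ln\rho\le11\ln(2+x)$. For large $J$ we have $2\ell\le2\sqrt J\ln J\le J^{2/3}$. Since also $x\le\ln J$, for large $J$
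$$D\ge\frac{\ln J}{34\ln(2+x)}\ge20.$$
Now (6) gives
$$G\ge1+\frac{0.55D-1}{\ell}\ge1+\frac{D}{2\ell}\ge1+\frac{x}{68\ln(2+x)}.\qquad∎$$

For $M=1$, large $J$ and $L\le\sqrt J$, this settles when the policy of [1] is close to the best code on every instance. Its worst-case relative loss tends to zero exactly when $L/\ln J\to\infty$.

### C. Instances That Fill the Cache Exactly

When $L$ is fixed and $M$ is large, a second obstruction remains.

**Theorem 11.** *Let $q$ be the least positive integer that does not divide $M$, and suppose $J\ge L+2q-2$. There is an instance with $N\in\{1,q,2q\}$ such that*
$$V_\infty\ge\Big(1+\frac1{24qL}\Big)V_M.\tag{7}$$
*Consequently:*

*(a) If $J\ge L+1/(12\varepsilon L)$ and $G(L,J,M)\le1+\varepsilon$, then $M\ge2^{1/(24\varepsilon L)-2}$.*

*(b) Fix $n\ge2$ stations and $J\ge L+n$. The equality $V_M=V_\infty$ holds for all distributions if $\operatorname{lcm}(1,\dots,n)$ divides $M$, and only if $\operatorname{lcm}(1,\dots,\lfloor n/2\rfloor)$ divides $M$.*

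*Proof.* Take any $n\ge2q$. Let $N$ equal $1,q,2q$ with probabilities $\frac16,\frac16,\frac23$. Rounding thresholds up to the set $\{1,q,2q,\infty\}$ preserves their values and does not increase their sizes. So we consider only these four thresholds.

There are three kinds of content with positive weight. The table gives their weights $a$ and the quantities $a\bar P(k)-2q/k$.

| Number of contents | Weight $a$ | $k=1$ | $k=q$ | $k=2q$ | $k=\infty$ |
|---|---|---|---|---|---|
| $L-1$ | $12q$ | $10q$ | $10q-2$ | $8q-1$ | $0$ |
| $1$ | $9$ | $9-2q$ | $11/2$ | $5$ | $0$ |
| $2q-2$ | $3$ | $3-2q$ | $1/2$ | $1$ | $0$ |

Contents of weight zero are given threshold $\infty$.

Since $q\ge2$, the three rows are maximized at $k=1$, $k=q$ and $k=2q$ respectively, each by a margin of at least $1/2$. Call this assignment $k^*$. Its total size is
$$L-1+\frac1q+\frac{2q-2}{2q}=L,$$
and its value is $V^*=12q(L-1)+4q+7/2\le12qL$.

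The value of any assignment is the sum of its table entries plus $2q\sum_j1/k_j$. Hence every other assignment of total size at most $L$ has value at most $V^*-1/2$.

The assignment $k^*$ gives threshold $q$ to exactly one content, and $q$ does not divide $M$. By Corollary 6, no linear policy with $M$ chunks achieves it. Lemma 1 then gives $V_\infty=V^*$ and $V_M\le V^*-1/2$. This proves (7).

(a) If $q<1/(24\varepsilon L)$, the instance fits in the library and (7) gives $G>1+\varepsilon$. So $q\ge1/(24\varepsilon L)$. Now $\operatorname{lcm}(1,\dots,q-1)$ divides $M$, and $\operatorname{lcm}(1,\dots,m)\ge2^{m-1}$ for every $m\ge1$ [14]. Thus $M\ge2^{q-2}$.

(b) Sufficiency is Lemma 1. If $\operatorname{lcm}(1,\dots,\lfloor n/2\rfloor)$ does not divide $M$, then $2q\le n$ and (7) applies. ∎

For example, take $L=1$, popularities $(\frac35,\frac15,\frac15)$, and $N=1,2,4$ with probabilities $\frac16,\frac16,\frac23$. No linear policy without chunking exceeds $V_1=\frac23$. Coding each content separately with two chunks, as in [2], also gives $\frac23$. With two chunks, blocks of sizes $2$ and $4$ reach $V_2=V_\infty=\frac{23}{30}$.

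The exponential bound depends on the memory constraint being strict. By Lemma 7, any solution of (1) can be realized with $\lceil\ln(MJ)\rceil+2$ extra chunks of memory per station.

## V. Conclusion

Under guaranteed recovery and over a large enough field, block policies are optimal among linear policies for every number of chunks. Without chunking, neither joint decoding of blocks nor station-dependent combinations improve on the policy of [1]. Arbitrary codes can improve on it, and Theorem 10 gives the worst-case factor, with its leading constant when $\ln J/(ML)\to\infty$.

Our extremal instances use specially chosen distributions, and the gain for Zipf popularity with Boolean or SINR coverage may be much smaller. We have also not determined the exact order of $G-1$ when $M$ is much larger than $\ln J$.
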